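# The Cost of a Spare Dimension in Hyperbolic Network Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic latent space models are usually fitted without knowing the latent dimension, and a generous choice is often considered harmless. We ask what a superfluous dimension does to the maximum-likelihood estimator of the curvature. We assume i.i.d. latent positions in a bounded region, a link that is smooth in the squared distance, and degrees of order $N$, with $N$ at least a power of the number of nodes. With the correct dimension the curvature error is $O_p(1/N)$. With any larger dimension, even an unrestricted one, it is $O_p(1/\sqrt N)$. The slower rate is attained: when an explicit stress operator is definite, a single spare dimension produces an error of exact order $1/\sqrt N$ whose sign is asymptotically deterministic. For four sufficiently tight communities in the hyperbolic plane, the magnitude of the curvature is underestimated if the centers form a convex quadrilateral. It is overestimated if one center lies inside the triangle of the others. Selecting the dimension by BIC restores the faster rate.

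## 1 Introduction

Latent space models describe a network by assigning a position to each node and letting nearby nodes connect more often (Hoff et al., 2002). Negatively curved latent spaces reproduce the hierarchy and degree heterogeneity of many observed networks (Krioukov et al., 2010). The curvature has therefore become a quantity to estimate and interpret. Lubold et al. (2023) infer it from the eigenvalues of a transformed distance matrix, and Kume et al. (2026) choose curvature and dimension together from a spectral measure of fit.

Li, Xu and Zhu (2023) treat the curvature $-K$ as a likelihood parameter. For a correctly specified two-dimensional model with $n$ nodes, and under a holomorphic interpolation assumption, they obtain $|\hat K-K|=O_p(n^{-1/4})$. They also observe that $\hat K$ depends strongly on the fitted dimension. In their simulations too few dimensions inflate $\hat K$ and too many deflate it. On a Facebook network, $\hat K$ falls from $1.450$ in dimension two to $0.121$ in dimension seven.

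The effect of too many dimensions is puzzling, since the larger model still contains the truth. In linear panel regression with interactive effects, Moon and Weidner (2015) give conditions under which redundant factors leave the limit distribution of the common parameter unchanged, together with a constructed counterexample outside those conditions. Likelihood theory for nonlinear factor and inner product models takes the dimension as known (Chen et al., 2021; Tian et al., 2026). Taing and Levin (2026) study how a wrong dimension affects spectral estimates of positions. We know of no result on the following question: *how much accuracy in the curvature is lost by fitting one dimension too many?*

We answer it for bounded i.i.d. positions, links that are smooth in the squared distance, and degrees of order $N\ge n^\gamma$. There are three contributions.

First, on the side of upper bounds, the curvature error is $O_p(1/N)$ in the true dimension $d\ge2$. It is $O_p(1/\sqrt N)$ simultaneously in all working dimensions $D>d$, with no penalty and with a constant free of $D$.

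Second, on the side of lower bounds, the estimator always uses a spare dimension. It lifts the nodes off the true subspace to a root mean square height of order $N^{-1/4}$. The lift changes $\hat K$ through an explicit quadratic form, and when that form is definite the error has exact order $1/\sqrt N$. In that case the first spare dimension costs a square root, and further ones do not change the order.

Last, we find the direction of the error for networks with $d+2$ tight communities and for small annuli. Both directions observed by Li et al. (2023) hold for four tight planar communities in convex position, with "too few dimensions" meaning that a thin direction is omitted. Both are reversed in non-convex position.

Section 2 sets up the model and Section 3 defines the estimators. Section 4 states the main results, Section 5 gives the examples, and Section 6 discusses what remains open. All proofs are in the Supplementary Materials.

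## 2 The Hyperbolic Network Latent Space Model

### 2.1 Preliminary on Hyperbolic Geometry

On $\mathbb R^{d+1}$ put $\langle x,y\rangle=x_{d+1}y_{d+1}-\sum_{k\le d}x_ky_k$, and let $\mathbb H_d=\{x:\langle x,x\rangle=1,\ x_{d+1}>0\}$. Write $r(x,y)=\operatorname{acosh}\langle x,y\rangle$. In curvature $-K$ the distance is $r/\sqrt K$.

For $D\ge d$ we write a point of $\mathbb H_D$ as $(y,u)\in\mathbb R^{d+1}\times\mathbb R^{D-d}$, so that $\langle (y,u),(y',u')\rangle=\langle y,y'\rangle-u\cdot u'$. The Gram matrix of points of $\mathbb H_D$ has exactly one positive eigenvalue, whatever $D$ is. Single bars denote Euclidean norms.

Points $x_1,\dots,x_{d+2}\in\mathbb H_d$ that span $\mathbb R^{d+1}$ satisfy a relation $\sum_k\alpha_kx_k=0$ with $|\alpha|=1$, unique up to sign. With $r_{kl}=r(x_k,x_l)$, define
$$Q=\sum_{k,l}\alpha_k\alpha_l\,r_{kl}\sinh r_{kl}.$$

**Property 2.1.** *For four points of $\mathbb H_2$, no three collinear, $Q>0$ if they are in convex position and $Q<0$ otherwise.*

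This is an infinitesimal form of the classical dichotomy for planar quadruples in the theory of Wald's embedding curvature (Berestovskii, 1986). We include a proof.

### 2.2 Model Setup

Let $z_1,\dots,z_n$ be i.i.d. with law $\mu$ on $\mathbb H_d$. To treat omitted dimensions at the same time, we let the true positions be
$$z_i^0=\big((1+|u_i^0|^2)^{1/2}z_i,\ u_i^0\big),\qquad |u_i^0|\le\varepsilon_n .$$
The main case is $\varepsilon_n=0$, in which the true dimension is $d$. Given the positions, the edges $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means
$$P_{ij}=\rho\,\sigma\big(r(z_i^0,z_j^0)/\sqrt K\big).$$
The diagonals of $A$ and $P$ are zero. The factor $\rho=\rho_n\in(0,1]$ and the link $\sigma$ are known. The degrees have order $N=n\rho$, and $\rho=1$ gives the model of Li et al. (2023).

## 3 Estimation Procedure

Fix $0<K_-<K_+$ and $R>0$. For a working dimension $D$, let $\Xi_D$ consist of all $\tilde K\in[K_-,K_+]$ and $\tilde z_1,\dots,\tilde z_n\in\mathbb H_D$ whose pairwise distances, in curvature $-\tilde K$, are at most $R$. With $\tilde P$ the corresponding probability matrix, let $(\hat K_D,\hat Z_D)$ be any maximizer over $\Xi_D$ of
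$$\ell(\tilde K,\tilde Z)=\sum_{i<j}\big[A_{ij}\log\tilde P_{ij}+(1-A_{ij})\log(1-\tilde P_{ij})\big].$$
A maximizer exists because $\Xi_D$ is compact up to isometry. For $D\ge n-1$ the dimension is unrestricted. The BIC choice $\hat D$ minimizes $-2\ell(\hat K_D,\hat Z_D)+(nD+1)\log\binom n2$ over $2\le D\le n$.

## 4 Theoretical Analysis

We work under three assumptions.

I. We have $d\ge2$ and $K_-<K<K_+$. The law $\mu$ has no atoms. Its support $S$ has non-empty interior in $\mathbb H_d$ and has diameter less than $R$ in curvature $-K$.

II. The link is $\sigma(x)=\varphi(x^2)$, where $\varphi:[0,\infty)\to(0,1)$ is smooth and $\varphi'<0$.

III. We have $\varepsilon_n\to0$, and $N\ge n^\gamma$ for some $\gamma>0$.

Li et al. (2023) keep all distances away from zero. A bounded region of $\mathbb H_d$ holds only boundedly many such points, so we allow close pairs and impose smoothness at zero instead. Assumption II covers $\operatorname{logistic}(a-x^2/2)$. It does not cover the link $2/(1+e^x)$ of their experiments.

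Constants $c,C>0$ may depend on the fixed quantities above, but never on $n$ or $D$. "With high probability" means with probability tending to one. All $O_p$ and $o_p$ terms are uniform in $D$. Put $\delta_n=N^{-1/2}+\varepsilon_n^2$.

### 4.1 Consistency in Every Working Dimension

**Theorem 4.1.** *Suppose Assumptions I–III hold. With high probability, for all $D\ge d$,*
$$|\hat K_D-K|+N^{-1}\|\hat P_D-P\|_F\le C\delta_n .$$
*Moreover, after an isometry the fitted positions are $\hat z_i=(z_i+h_i,\hat u_i)$, where*
$$\sum_i\hat u_iz_i^T=0,\qquad \frac1n\sum_i\big(|h_i|^2+|\hat u_i|^4\big)\le C\delta_n^2,\qquad \max_i\big(|h_i|+|\hat u_i|\big)=o_p(1).$$

**Remark 4.1.** For $\rho=1$ and $\varepsilon_n=0$, the mean squared error of $\hat P_D$ is $O_p(1/n)$ for every $D$. Under their different assumptions, Li et al. (2023) obtain $O_p(n^{-1/2})$ in fixed dimension. Like them, we build on the symmetrization argument of Davenport et al. (2014). The gain comes from the hyperboloid constraint, which bounds the nuclear norm of the error by a multiple of its Frobenius norm. Slawski et al. (2015) found a related self-regularization in positive semidefinite trace regression.

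We use the coordinates of Theorem 4.1 from now on.

**Theorem 4.2 (A spare dimension is always used).** *Suppose Assumptions I–III hold and $\varepsilon_n=0$. With high probability, for all $D>d$,*
$$\frac c{\sqrt N}\le\frac1n\sum_i|\hat u_i|^2\le\frac C{\sqrt N}.$$

The reason is that lifting a node to height $u$ moves it away from the other nodes by an amount of order $|u|^2$. A spare dimension thus acts as a node effect that can take only one sign. Nodes with too few edges by chance use it, and nodes with too many cannot. These adjustments have order $N^{-1/2}$ and do not average out.

### 4.2 Curvature Error Caused by a Misspecified Dimension

Let $F(K,g)=\sigma(\operatorname{acosh}(g)/\sqrt K)$. Evaluating $F$ and its partial derivatives at $(K,\langle x,y\rangle)$, define
$$W(x,y)=\frac{F_g^2}{F(1-\rho F)},\qquad s(x,y)=\frac{F_K}{F_g}=-\frac{r\sinh r}{2K}.$$
A tangent field is a map $v$ with $\langle v(x),x\rangle=0$. Put $s_v(x,y)=s(x,y)+\langle v(x),y\rangle+\langle x,v(y)\rangle$. The information about $K$ that cannot be absorbed by moving the nodes within $\mathbb H_d$ is
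$$I=\min_v\iint Ws_v^2\,d\mu\,d\mu .$$
Section A.4 shows that a minimizer $v^*$ exists and that $c\le I\le C$. For $\omega=Ws_{v^*}$, the normal equations say that
$$\int\omega(x,y)\,y\,d\mu(y)=b(x)\,x\tag{1}$$
for a scalar function $b$. In the language of rigidity theory (Connelly, 1982), $\omega$ is an equilibrium stress. Its *stress operator* and the corresponding empirical form are
$$Lf(x)=b(x)f(x)-\int\omega(x,y)f(y)\,d\mu(y),$$
$$L_n(u)=\frac1n\sum_ib(z_i)|u_i|^2-\frac1{n^2}\sum_{i,j}\omega(z_i,z_j)\,u_i\cdot u_j .$$

**Theorem 4.3 (Expansion of $\hat K_D$).** *Suppose Assumptions I–III hold. Uniformly in $D\ge d$,*
$$I\,(\hat K_D-K)=L_n(u^0)-L_n(\hat u)+O_p(\delta_n^2).$$
*In particular, if $\varepsilon_n=0$ then $\hat K_d-K=O_p(1/N)$.*

By (1), $L$ annihilates the $d+1$ coordinate functions. We say that $\mu$ *has sign* $\varsigma\in\{+1,-1\}$ if $\varsigma\int fLf\,d\mu\ge c\int f^2d\mu$ for all $f\in L^2(\mu)$ orthogonal to them.

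**Theorem 4.4 (Exact order and direction of the error).** *Suppose Assumptions I–III hold and $\mu$ has sign $\varsigma$.*

*(a) If $\varepsilon_n=0$, then with high probability, for all $D>d$,*
$$\frac c{\sqrt N}\le\varsigma\,(K-\hat K_D)\le\frac C{\sqrt N}.$$

*(b) Let $u_i^0=\varepsilon_n\zeta_i$, where the $\zeta_i$ are independent of the $z_i$ and i.i.d. from a fixed centered law on a unit ball with $E|\zeta_i|^2>0$. If $N\varepsilon_n^2\to\infty$, then with high probability*
$$c\,\varepsilon_n^2\le\varsigma\,(\hat K_d-K)\le C\varepsilon_n^2 .$$

In case (a), any confidence interval that contains $\hat K_D$ and has length $o_p(N^{-1/2})$ has coverage tending to zero. The loss can be avoided without knowing $d$.

**Corollary 4.5.** *Suppose Assumptions I–III hold and $\varepsilon_n=0$. Then $\hat D=d$ with high probability, and $\hat K_{\hat D}-K=O_p(1/N)$.*

## 5 Examples

In this section $K>0$ is fixed and the link is any fixed function satisfying Assumption II.

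**Theorem 5.1 (Communities).** *Let $x_1,\dots,x_{d+2}\in\mathbb H_d$ have $Q\ne0$, with every $d+1$ of them linearly independent. Let $p_k>0$ sum to one. There is $\tau>0$ such that every $\mu$ giving mass $p_k$ to the ball of radius $\tau$ about $x_k$, for each $k$, has the sign of $Q$.*

For four tight communities in the plane, Property 2.1 and Theorem 4.4 give the following conclusions with high probability.

| Position of the centers | Spare dimensions | Thin direction omitted |
|---|---|---|
| Convex quadrilateral | $\hat K<K$ | $\hat K>K$ |
| One inside the triangle of the others | $\hat K>K$ | $\hat K<K$ |

Both signs occur for every $d\ge2$: complete a planar quadruple to a spanning set of $d+2$ points and perturb it. Hence the curvature rate in Theorem 4.1 is sharp for $D>d$, for every true dimension and every admissible link. The effect also occurs without communities.

**Theorem 5.2 (Annulus).** *Let $o\in\mathbb H_2$. For all sufficiently small $\tau$, the uniform distribution on $\{x:2\tau\le r(o,x)\le3\tau\}$ has sign $+1$.*

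## 6 Discussion

Estimated curvatures from different working dimensions need not be comparable, even when every fitted model contains the truth. The dimension should be selected before the curvature is interpreted.

Three questions remain open. We have not identified a limit for $\sqrt N(\hat K_D-K)$. When $L$ is indefinite, Theorems 4.1–4.3 still hold, but the error depends on which nodes are lifted, and we make no claim about its direction for the uniform distribution on a disk. Finally, links with $\sigma'(0)\neq0$ give extra weight to close pairs, which may change the exponents in low dimensions.

## References

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Berestovskii, V. N. (1986). Spaces with bounded curvature and distance geometry. *Siberian Math. J.* 27.

Chen, M., Fernández-Val, I. and Weidner, M. (2021). Nonlinear factor models for network and panel data. *J. Econometrics* 220.

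Connelly, R. (1982). Rigidity and energy. *Invent. Math.* 66.

Davenport, M. A., Plan, Y., van den Berg, E. and Wootters, M. (2014). 1-bit matrix completion. *Inf. Inference* 3.

Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. *J. Amer. Statist. Assoc.* 97.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.

Krioukov, D., Papadopoulos, F., Kitsak, M., Vahdat, A. and Boguñá, M. (2010). Hyperbolic geometry of complex networks. *Phys. Rev. E* 82.

Kume, A., Weigel, P. and Huckemann, S. F. (2026). MDCS and PNCC: Multidimensional curvature scaling and principal nested constant curvature spaces. arXiv:2612.12030.

Li, J., Xu, G. and Zhu, J. (2023). Hyperbolic network latent space model with learnable curvature. arXiv:2312.05319.

Lubold, S., Chandrasekhar, A. G. and McCormick, T. H. (2023). Identifying the latent space geometry of network models through analysis of curvature. *J. R. Stat. Soc. B* 85.

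Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*.

Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83.

Slawski, M., Li, P. and Hein, M. (2015). Regularization-free estimation in trace regression with symmetric positive semidefinite matrices. *NeurIPS* 28.

Taing, R. and Levin, K. (2026). On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.

Tian, Y., Sun, J. and He, Y. (2026). Bridging theory and practice: Statistical inference for latent space models of networks. arXiv:2605.08677.

# Supplementary Materials

## A Auxiliary Results

Put $\theta=\operatorname{logit}(\rho F)$ and $\ell_{ij}=A_{ij}\theta+\log(1-\rho F)$. Since $\operatorname{acosh}^2$ is analytic at $1$, $F$ is smooth on $(0,\infty)\times[1,\infty)$ with $F_g<0$. On compact sets the derivatives of $\theta$ are bounded uniformly in $\rho$, and those of $\ell_{ij}$ are $O(A_{ij}+\rho)$. Note that $F_g\theta_g=W$.

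Let $g_{ij}=\langle z_i,z_j\rangle$, $G=(g_{ij})$ and $F_{ij}=F(K,g_{ij})$. Subscripts $ij$ on a kernel mean evaluation at $(z_i,z_j)$. For a matrix or a list of $n$ vectors, $\|\cdot\|$ is the root mean square of its entries. The nuclear norm is $\|\cdot\|_*$. For a parameter in $\Xi_D$ with Gram matrix $\tilde G$, write
$$\kappa=\tilde K-K,\qquad\Delta=\tilde G-G,\qquad\delta=\|F(\tilde K,\tilde G)-F(K,G)\|.$$
If $\tilde z_i=(z_i+h_i,u_i)$, then
$$\Delta_{ij}=\langle h_i,z_j\rangle+\langle z_i,h_j\rangle+\langle h_i,h_j\rangle-u_i\cdot u_j,\qquad 2\langle h_i,z_i\rangle=|u_i|^2-\langle h_i,h_i\rangle.\tag{2}$$

### A.1 Proof of Property 2.1

Let $o$ be the crossing point of the diagonals in the convex case, and the inner point otherwise. Put $x_k(t)=\exp_o(t\log_ox_k)$, with distances $r_{kl}(t)$. Since $\sum_k\alpha_kx_k=0$, the derivative of $\sum\alpha_k\alpha_l\langle x_k(t),x_l(t)\rangle$ vanishes at $t=1$. Hence
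$$Q=-\sum_{k,l}\alpha_k\alpha_l\sinh r_{kl}\,\big(r_{kl}'(1)-r_{kl}\big).$$
In nonpositive curvature $r_{kl}(t)$ is convex, and $r_{kl}(0)=0$, so $r'_{kl}(1)\ge r_{kl}$. Equality means that $r_{kl}(t)$ is linear on $[0,1]$, so that $\exp_o$ preserves this distance. That happens exactly when $o,x_k,x_l$ are collinear.

The nonzero terms are therefore the four sides of the quadrilateral, where $\alpha_k\alpha_l<0$, or the three sides of the triangle, where $\alpha_k\alpha_l>0$. ∎

### A.2 Stability of the Configuration

**Lemma A.1.** *There is $\delta_*>0$ such that, with high probability, every parameter in every $\Xi_D$, $D\ge d$, satisfies $|\kappa|+\|\Delta\|_*/n\le C\delta$. If $\delta\le\delta_*$, then after an isometry $\tilde z_i=(z_i+h_i,u_i)$ with*
$$\sum_iu_iz_i^T=0,\qquad\|h\|\le C\delta,\qquad|h_i|\le C,\qquad|u_i|^2\le C|h_i|.$$

*Proof. Step 1: curvature.* For $x\in S^{d+2}$ let $\lambda(t,x)$ be the second largest eigenvalue of $(\cosh tr_{kl})$. Let $J$ be the range of $t=(\tilde K/K)^{1/2}$. We claim that there are finitely many products of open balls in $S^{d+2}$ such that, for each $t\in J$,
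$$\lambda(t,x)\ge c|t-1|\quad\text{throughout one of them.}\tag{3}$$
By compactness it suffices to work near each $t_0\in J$.

Let $t_0=1$. For a spanning tuple, $\lambda(1,x)=0$ is a simple eigenvalue and $\partial_t\lambda(1,x)=Q$. Completing planar quadruples to spanning tuples, Property 2.1 gives tuples in the interior of $S$ with either sign of $Q$. Their neighborhoods give (3) on the two sides of $1$.

Let $t_0\ne1$. In the interior of $S$ take a segment $x_1x_2$ of length $2a$ with midpoint $x_3$. Take $x_4$ at distance $a$ from $x_3$ in a perpendicular direction, so that $\cosh r_{14}=\cosh^2a$. The matrix $(\cosh t_0r_{kl})_{k,l\le4}$ sends $\beta=(1,1,-2\cosh t_0a,0)$ to $(0,0,0,m)$, where $m=2(\cosh t_0r_{14}-\cosh^2t_0a)$.

The function $\psi(y)=\log\cosh(t_0\operatorname{acosh}e^y)$ vanishes at $0$. Its derivative is $t_0\tanh(t_0r)/\tanh r$ with $r=\operatorname{acosh}e^y$. This is strictly monotone, because $x(\log\tanh x)'=2x/\sinh2x$ is strictly decreasing. Thus $\psi(2y)\ne2\psi(y)$ at $y=\log\cosh a$, which says that $m\ne0$.

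For small $\eta$ with the sign of $m$, the matrix is then positive definite on the span of $(0,0,1,0)$ and $\beta+(0,0,0,\eta)$. Adding any $d-2$ interior points gives $\lambda(t_0,x)>0$ by interlacing. Continuity proves (3).

With high probability, each of these products contains a fixed positive fraction of the $n^{d+2}$ tuples of nodes. The matrix $G^t=(\cosh tr(z_i,z_j))$ satisfies $F(\tilde K,G^t)=F(K,G)$, so $\|\tilde G-G^t\|\le C\delta$. On every tuple the second eigenvalue of $\tilde G$ is at most zero. Apply Weyl's inequality on each tuple, square, and average. By (3) this gives $|t-1|\le C\delta$, and hence $|\kappa|+\|\Delta\|\le C\delta$.

*Step 2: positions.* With high probability $\Sigma=n^{-1}\sum z_iz_i^T$ has bounded inverse. Let $B=n^{-1}\sum\tilde z_iz_i^T\Sigma^{-1}$. For $x\in\mathbb R^{d+1}$,
$$\langle\tilde z_i,Bx\rangle-\langle z_i,x\rangle=\frac1n\sum_j\Delta_{ij}z_j^T\Sigma^{-1}x.\tag{4}$$
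Regressing once more in $i$ gives $B^*B=\mathrm{Id}+O(\delta)$, where the adjoint is taken for $\langle\cdot,\cdot\rangle$. For $\delta\le\delta_*$, the power series $M=(B^*B)^{1/2}=\mathrm{Id}+O(\delta)$ is self-adjoint, and $BM^{-1}$ is an isometric embedding.

Identify $\mathbb R^{d+1}$ with its image, on whose orthogonal complement the form is negative definite. Then $B=M$ has no component in that complement, which means $\sum u_iz_i^T=0$. Equation (4) gives
$$|h_i|\le C\Big(\delta+\frac1n\sum_j|\Delta_{ij}|\Big).$$
Thus $\|h\|\le C\delta$ and $|h_i|\le C$. For small $\delta_*$ this also shows that the identification preserves the upper sheet. The second identity in (2) gives $|u_i|^2\le C|h_i|$, and the first then gives
$$\|\Delta\|_*\le Cn\|h\|+\sum_i|u_i|^2\le Cn\delta .$$

If $\delta>\delta_*$, move $\tilde z_1$ to the vertex of the hyperboloid. All $|\tilde z_i|$ are then bounded, so $\|\Delta\|_*\le Cn\le Cn\delta/\delta_*$. ∎

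### A.3 A Uniform Bound on the Noise

We use three published inequalities, in which the $\epsilon$'s are independent random signs.

* For a fixed $n\times n$ matrix $(a_{ij})$, $E\|(\epsilon_{ij}a_{ij})\|_{\rm op}$ is at most a constant times the sum of its largest row norm, its largest column norm and $\max|a_{ij}|\sqrt{\log n}$ (Bandeira and van Handel, 2016).
* If $\psi_k:\mathbb R^m\to\mathbb R$ is $a_k$-Lipschitz, then over any set of arrays $x$, $E\sup_x\sum_k\epsilon_k\psi_k(x_k)\le\sqrt2\,E\sup_x\sum_{k,l}\epsilon_{kl}a_kx_{kl}$ (Maurer, 2016).
* Let $V=\sup_f\sum_kf_k(Y_k)$ over a countable class, with independent $Y_k$, $|f_k|\le1$ and $Ef_k(Y_k)=0$. Then $\operatorname{Var}V\le\sup_f\operatorname{Var}\sum_kf_k(Y_k)+2EV$ (Klein and Rio, 2005).

Let $\xi=A-P$, and condition on the positions. By Bernstein's inequality the largest degree is at most $CN$, in expectation and with high probability. The first inequality therefore gives
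$$E\|(\epsilon_{ij}\xi_{ij}1_{i<j})\|_{\rm op}\le C\sqrt N.\tag{5}$$
By symmetrization, $\|\xi\|_{\rm op}=O_p(\sqrt N)$.

**Lemma A.2.** *Fix $m$ and $C_0$. Let $\psi_{ij}:\mathbb R^m\to[-C_0,C_0]$ be $C_0$-Lipschitz, vanish at $0$, and not depend on the edges. With high probability, for all node sets $\mathcal B$ and all matrices $X^1,\dots,X^m$ with $t=\sum_k\|X^k\|_*/n\le C_0$,*
$$\Big|\frac1{nN}\sum_{i\in\mathcal B}\sum_{j\ne i}\xi_{ij}\,\psi_{ij}(X^1_{ij},\dots,X^m_{ij})\Big|\le\frac C{\sqrt N}\Big(t+\frac1{\sqrt N}\Big).$$

*Proof.* Setting the rows outside $\mathcal B$ to zero does not increase nuclear norms, so we may take $\mathcal B$ to be all nodes. Let $V_t$ be the supremum of the absolute value of the unnormalized sum over $\sum\|X^k\|_*\le nt$. By continuity it is a countable supremum.

Group the terms $(i,j)$ and $(j,i)$, treating the transposes as $m$ further matrices. Symmetrize, apply Maurer's inequality given $\xi$, and use (5) with the duality of the two norms. This gives $EV_t\le Cnt\sqrt N$.

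Each sum has variance at most $CnNt^2$, so $\operatorname{Var}V_t\le C(nNt^2+nt\sqrt N)$. For $t\ge N^{-1/2}$, Chebyshev's inequality gives $V_t\le C'nt\sqrt N$ outside an event of probability $C/n$. Take a union over $O(\log n)$ dyadic values of $t$. ∎

We apply the lemma to smooth functions of $(\kappa,\Delta_{ij})$ or of $(\kappa,\Delta_{ij},h_i,h_j)$, clipping the arguments to their bounded ranges. The entry $\kappa$ and each coordinate of $h_i$ or $h_j$ form matrices of rank one. Lemma A.1 thus gives $t\le C\delta$.

### A.4 Regularity of the Stress

**Lemma A.3.** *Let $\mu$ be a probability measure on a compact metric space. Let the map $e$ into $\mathbb R^{d+1}$ and the symmetric kernels $W,s$ be bounded and Lipschitz. Suppose that $|e|$, $W$ and the smallest eigenvalue of $\int ee^Td\mu$ are bounded away from zero. Among fields with $a(x)\cdot e(x)=0$,*
$$\iint W\,\big[s+a(x)\cdot e(y)+a(y)\cdot e(x)\big]^2d\mu\,d\mu$$
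*has a minimizer that is bounded and Lipschitz on the whole space, with constants depending only on the stated bounds.*

*Proof.* Write $a=Be+a_\perp$, with $a_\perp$ orthogonal in $L^2(\mu)$ to the coordinates of $e$. The skew part of $B$ affects neither the constraint nor the objective, so take $B$ symmetric. The added kernel is then the orthogonal sum of $2e(x)^TBe(y)$, $a_\perp(x)\cdot e(y)$ and $a_\perp(y)\cdot e(x)$. Its norm is at least $c\|a\|_{L^2}$. Hence a minimizer exists and has bounded $L^2$ norm.

By the normal equations, for almost every $x$ the vector $a(x)$ minimizes
$$\int W(x,y)\big[s(x,y)+w\cdot e(y)+a(y)\cdot e(x)\big]^2d\mu(y)$$
over $w\perp e(x)$. This quadratic is uniformly positive definite, and its quadratic and linear coefficients are bounded and Lipschitz in $x$. Its minimizer gives the required version of $a$ at every $x$. ∎

Take $e(x)=x$ and $a(x)\cdot y=\langle v(x),y\rangle$. Then $v^*$, $\omega$ and $b$ are bounded and Lipschitz uniformly in $\rho$, and $\omega(x,x)=0$. For every spanning tuple,
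$$\sum_{k,l}\alpha_k\alpha_l\,s_{v^*}(x_k,x_l)=-Q/(2K).\tag{6}$$
A tuple in $S$ with $Q\neq0$ forces $|s_{v^*}|\ge c$ on a product of two balls of fixed radius centered in $S$. Hence $c\le I\le C$.

## B Proofs of the Main Results

### B.1 Proof of Theorem 4.1

The difference $\ell(\tilde K,\tilde Z)-\ell(K,Z)$ equals $\sum_{i<j}(A_{ij}-\rho F_{ij})(\tilde\theta_{ij}-\theta_{ij})$ minus a sum of Bernoulli divergences. Each divergence has exact order $\rho(\tilde F_{ij}-F_{ij})^2$. Also $P_{ij}-\rho F_{ij}=O(\rho\varepsilon_n^2)$. Lemmas A.1 and A.2 give, with high probability and for all parameters,
$$\frac{\ell(\tilde K,\tilde Z)-\ell(K,Z)}{nN}\le C\delta_n(\delta+\delta_n)-c\delta^2.\tag{7}$$
Since $(K,Z)\in\Xi_D$, the maximizer has $\delta\le C\delta_n$. Lemma A.1 now gives every claim except uniform consistency.

Put $E_i=|h_i|+|\hat u_i|$. Then $E_i^2\le C|h_i|$ and $n^{-1}\sum E_i=o_p(1)$. For $(y,u)\in\mathbb H_D$ with $|y|\le C$, define
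$$f_i(y)=\frac1N\sum_{j\ne i}\big[\ell_{ij}(K,\langle y,z_j\rangle)-\ell_{ij}(K,g_{ij})\big].$$
Bernstein's inequality on a finite net of $y\in\mathbb R^{d+1}$, together with the degree bound, gives uniformly in $i$ and $y$
$$-C|y-z_i|^2-o_p(1)\le f_i(y)\le-c|y-z_i|^2+o_p(1).$$
Replacing the first term of $f_i$ by $\ell_{ij}(\hat K_D,\langle(y,u),\hat z_j\rangle)$ changes $f_i$ by at most $CN^{-1}\sum_jA_{ij}E_j+o_p(1)$.

Every fixed ball centered in $S$ contains a positive fraction of the $z_k$, and most $E_k$ are small. Hence $\max_i\min_k|\hat z_k-z_i|=o_p(1)$. Moving $\hat z_i$ onto such a $\hat z_k$ stays in $\Xi_D$ and cannot increase the likelihood. Therefore, uniformly in $i$,
$$E_i^4\le C|h_i|^2\le\frac CN\sum_jA_{ij}E_j+o_p(1).$$

So for each $t>0$ there is $t'>0$ such that, with high probability, each node of $\mathcal B_t=\{i:E_i>t\}$ has at least $t'N$ neighbors in $\mathcal B_{t'}$. Since $|\mathcal B_{t'}|=o_p(n)$, such nodes have $(\xi1_{\mathcal B_{t'}})_i\ge t'N/2$. It follows that
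$$|\mathcal B_t|\le\frac{4\|\xi\|_{\rm op}^2}{(t'N)^2}|\mathcal B_{t'}|=O_p(1/N)\,|\mathcal B_{t'}|.$$
Iterating a fixed number $k>1/\gamma$ of times gives $|\mathcal B_t|=O_p(n/N^k)$. Thus $\mathcal B_t$ is empty with high probability. ∎

In particular, with high probability neither the diameter constraint nor the bounds on $K$ are active at the maximizer.

### B.2 Proof of Theorem 4.2

Let $T=n^{-1}\sum|\hat u_i|^2$. The upper bound follows from Theorem 4.1. For the lower bound, let $Y_{ij}$ be $\partial_g\ell_{ij}$ at the fit. The first-order condition at node $i$ is
$$\sum_{j\ne i}Y_{ij}\hat z_j=\lambda_i\hat z_i,\qquad\lambda_i=\sum_{j\ne i}Y_{ij}\hat g_{ij}.\tag{8}$$
Let $\nu$ be a unit vector in a spare direction. Let $\nu_i$ be the unit tangent vector at $\hat z_i$ proportional to $\nu-\langle\nu,\hat z_i\rangle\hat z_i$. Then $|\langle\nu_i,\hat z_j\rangle|\le C(|\hat u_i|+|\hat u_j|)$. The second-order condition along $\hat z_i\cosh t+\nu_i\sinh t$ is
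$$\lambda_i+\sum_{j\ne i}\partial_g^2\ell_{ij}\,\langle\nu_i,\hat z_j\rangle^2\le0 .$$
With the degree bound, this gives $\sum_i(\lambda_i)_+\le CnNT$.

We test (8) against a vector chosen to cancel the movement of node $i$ within $\mathbb H_d$. Define $w_i\in\mathbb R^{d+1}$ by
$$\frac1n\sum_{j\ne i}W_{ij}\langle w_i,z_j\rangle z_j=z_i.\tag{9}$$
With high probability $c\le|w_i|\le C$ for all $i$, and $\langle w_i,z_i\rangle=n^{-1}\sum_{j\neq i}W_{ij}\langle w_i,z_j\rangle^2\ge c$. Uniform consistency gives $0<\langle w_i,\hat z_i\rangle\le C$. So for every node set $\mathcal B$,
$$\frac1{nN}\sum_{i\in\mathcal B}\sum_{j\ne i}\big[\xi_{ij}-\rho(\hat F_{ij}-F_{ij})\big]\hat k_{ij}\le CT,\tag{10}$$
where $\hat k_{ij}=\theta_g(\hat K_D,\hat g_{ij})\langle w_i,z_j+h_j\rangle$.

Let $k_{ij}$ be the value of $\hat k_{ij}$ at the truth, and put $\eta_i=N^{-1/2}\sum_j\xi_{ij}k_{ij}$. By Lemma A.2, the $\xi$ part of (10) is $N^{-1/2}n^{-1}\sum_{i\in\mathcal B}\eta_i+O(1/N)$. By Taylor's formula, the subtracted part is
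$$\frac1n\sum_{i\in\mathcal B}\frac1n\sum_{j\ne i}W_{ij}\langle w_i,z_j\rangle(\kappa s_{ij}+\Delta_{ij})+O(1/N).$$
By (2), $\Delta_{ij}=\langle h_i,z_j\rangle+O(|h_j|+|\hat u_i|^2+|\hat u_j|^2)$. By (9), the term $\langle h_i,z_j\rangle$ contributes exactly $\langle h_i,z_i\rangle$ to the inner average, and this is $O(|\hat u_i|^2+|h_i|^2)$ by (2). The other terms contribute at most $C|\hat u_i|^2+C_1N^{-1/2}$, for a fixed constant $C_1$. Taking $\mathcal B=\{i:\eta_i>C_1\}$, we obtain
$$\frac1{\sqrt N}\cdot\frac1n\sum_i(\eta_i-C_1)_+\le CT+\frac CN.\tag{11}$$

Given the positions, $\eta_i$ is a sum of independent centered terms of size $O(N^{-1/2})$, with total variance $\langle w_i,z_i\rangle\in[c,C]$. The Berry–Esseen theorem gives $E(\eta_i-C_1)_+\ge c$ for large $n$.

Resampling one edge changes the average in (11) by at most $C/(n\sqrt N)$, and does so with probability at most $2\rho$. By the Efron–Stein inequality, that average has variance $O(1/n)$. It is therefore bounded below with high probability, and $T\ge cN^{-1/2}$. ∎

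### B.3 Proof of Theorem 4.3

Put $v_i=v^*(z_i)$. Move $\hat K_D$ with unit speed, and move each $\hat z_i$ with the tangent velocity $\hat v_i=v_i-\langle v_i,h_i\rangle\hat z_i$. Stationarity gives
$$\frac1{nN}\sum_{i\ne j}(A_{ij}-\rho\hat F_{ij})\chi_{ij}=0,\qquad\chi_{ij}=\hat\theta_K+\hat\theta_g\big(\langle\hat v_i,\hat z_j\rangle+\langle\hat z_i,\hat v_j\rangle\big).$$
Here $\chi_{ij}$ is a smooth function of $(\kappa,\Delta_{ij},h_i,h_j)$ whose value at zero is $\theta_g\,s_{v^*}(z_i,z_j)$. Write
$$A_{ij}-\rho\hat F_{ij}=\xi_{ij}+(P_{ij}-\rho F_{ij})-\rho(\hat F_{ij}-F_{ij}).$$

With $\chi_{ij}$ replaced by its value at zero, the $\xi$ term has variance $O(1/(nN))$. By Lemma A.2 the replacement costs $O(\delta_n^2)$. Taylor's formula applied to the other two terms gives
$$\frac1{n^2}\sum_{i,j}\omega_{ij}\big(\kappa s_{ij}+\Delta_{ij}-\Delta^0_{ij}\big)=O_p(\delta_n^2),$$
where $\Delta^0_{ij}=\langle z_i^0,z_j^0\rangle-g_{ij}$.

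By the normal equations $\iint\omega s\,d\mu\,d\mu=I$, so the coefficient of $\kappa$ is $I+O_p(n^{-1/2})$. By (1), $n^{-1}\sum_j\omega_{ij}z_j-b(z_i)z_i$ has root mean square $O_p(n^{-1/2})$ over $i$. The two identities in (2) now give
$$\frac1{n^2}\sum_{i,j}\omega_{ij}\Delta_{ij}=\frac2n\sum_ib(z_i)\langle h_i,z_i\rangle-\frac1{n^2}\sum_{i,j}\omega_{ij}\,\hat u_i\cdot\hat u_j+O_p(\delta_n^2)=L_n(\hat u)+O_p(\delta_n^2).$$
The true positions have the same form, with $|h_i^0|\le C\varepsilon_n^2$. The same computation for $\Delta^0$ therefore gives $L_n(u^0)+O_p(\delta_n^2)$. ∎

### B.4 Proofs of Theorem 4.4 and Corollary 4.5

Let $\Pi$ be the projection in $L^2(\mu)$ onto the coordinate functions. Since $L\Pi=0$, the sign condition says that $\varsigma L+c\Pi\succeq c\,\mathrm{Id}$.

Up to a null set, partition $S$ into finitely many cells of positive mass and small diameter. Replace $b$ by a constant on each cell, and replace $\omega$ and the kernel of $\Pi$ by constants on products of cells. By Lemma A.3, this changes the operator and its empirical version by an arbitrarily small amount in norm.

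The resulting form is a weighted sum of within-cell variances plus a quadratic form in the cell means. Its coefficients are continuous in the cell masses. As $\mu$ has no atoms, the variances and means can be prescribed freely, so each part satisfies the lower bound separately. The empirical masses converge, so the empirical form is at least $(c/2)\|f\|^2$ with high probability. The variance terms also show that $\varsigma b\ge c/2$ on $S$.

The $\Pi$ term vanishes when $\sum f_iz_i=0$. Applying the bound to each coordinate of $\hat u$ gives $\varsigma L_n(\hat u)\ge(c/2)\|\hat u\|^2$. Theorems 4.1–4.3 now prove (a).

For (b), we have $\hat u=0$ and $\delta_n^2=o(\varepsilon_n^2)$. A variance computation gives $L_n(\zeta)=E|\zeta_1|^2\int b\,d\mu+o_p(1)$. Theorem 4.3 proves (b). ∎

For the corollary, (7) gives $0\le\ell(\hat K_D,\hat Z_D)-\ell(K,Z)\le Cn$ for all $D\ge d$, while each further dimension is penalized by order $n\log n$. For $D<d$, regard $\mathbb H_D$ as a subspace of $\mathbb H_d$. The matrix $B$ in Lemma A.1 is then singular, so $\delta>\delta_*$. By (7) the likelihood loses at least $cnN$, which exceeds the saving in the penalty. Thus $\hat D=d$ with high probability, and Theorem 4.3 gives the rate. ∎

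### B.5 Proof of Theorem 5.1

The constants in Lemma A.3 are uniform over the measures considered once $\tau$ is small. By (6), so is the bound $I\ge c$. Define the symmetric matrix
$$\Omega_{kl}=p_kb(x_k)1_{k=l}-p_kp_l\,\omega(x_k,x_l).$$
Equation (1) gives $\sum_l\Omega_{kl}x_l=O(\tau)$. Hence $\Omega=\beta\alpha\alpha^T+O(\tau)$ for a scalar $\beta$. Since $s$ vanishes on the diagonal,
$$I=\iint\omega s\,d\mu\,d\mu=\frac{\beta Q}{2K}+O(\tau).$$
So $\beta$ has the sign of $Q$ and is bounded away from zero.

Let $f$ have unit norm, with mean $m_k$ and variance $V_k$ on the $k$th ball. Using $\omega(x,x)=0$,
$$\int fLf\,d\mu=\beta\Big[\sum_k\alpha_k^2V_k+\Big(\sum_k\alpha_km_k\Big)^2\Big]+O(\tau).$$
If $f$ is orthogonal to the coordinates, then $p_km_k=t\alpha_k+O(\tau)$ for some $t$. Then $\sum\alpha_km_k=t\sum\alpha_k^2/p_k+O(\tau)$. Every $\alpha_k$ is nonzero and $\sum p_k(V_k+m_k^2)=1$, so the bracket is bounded below. ∎

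### B.6 Proof of Theorem 5.2

Put $\tau_1=\tau\sqrt{13/2}$, take $o=(0,0,1)$, and write $x=\exp_o(\tau_1p)$ with $p\in\mathbb R^2=\mathbb C$. As $\tau\to0$, the density of $p$ converges uniformly to a constant. In the limit $t=|p|^2$ is uniform on $[8/13,18/13]$, with mean $1$ and variance $25/507$.

The rescaled coordinates $e_\tau=(x_1/\tau_1,x_2/\tau_1,x_3)$ tend to $e=(p,1)$. The kernel $W$, divided by its diagonal value, tends to $1$. In normal coordinates,
$$r^2=\tau_1^2|p-p'|^2+\tfrac13\tau_1^4|p\wedge p'|^2+O(\tau^6).$$
Let $v$ be $1/(2K)$ times the velocity of the dilation about $o$ used in Section A.1. Then
$$s_v=\frac{\sinh r}{2K}\big(\tau_1\partial_{\tau_1}r-r\big)=\frac{\tau_1^4}{6K}|p\wedge p'|^2+O(\tau^6).$$
These approximations hold in $C^1$, uniformly in $\rho$. Replacing $s$ by $s_v$ does not change $\omega$.

By Lemma A.3 applied to $e_\tau$, after a positive rescaling the minimizing field, $\omega$ and $b$ are uniformly bounded and Lipschitz. Every subsequential limit solves the normal equations for $W=1$ and
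$$s=2|p\wedge p'|^2=tt'-\operatorname{Re}(p^2\bar p'^2).$$
That solution $\omega$ is unique, hence rotation invariant. By uniform convergence it suffices to prove definiteness in the limit.

There $\Pi$ has kernel $1+2p\cdot p'$, and
$$s_0=(\mathrm{Id}-\Pi)s(\mathrm{Id}-\Pi)=(t-1)(t'-1)-\operatorname{Re}(p^2\bar p'^2).$$
Equation (1) reads $\omega\Pi=b\Pi$, so $\omega=s_0+b\Pi+\Pi b-\Pi b\Pi$. The condition $\omega(p,p)=0$ becomes
$$2(1+2t)\,b=2t-1+E[b]+2t\,E[tb].$$
At a minimum point of $b$, the right side is at least $2t-1+(1+2t)b$. Hence $\min b\ge\min_t(2t-1)/(2t+1)=3/29$.

The kernel $\operatorname{Re}(p^2\bar p'^2)$ is positive semidefinite. So for $\Pi f=0$,
$$\int fLf\,d\mu\ge\int bf^2d\mu-\Big(\int(t-1)f\,d\mu\Big)^2\ge\Big(\frac3{29}-\frac{25}{507}\Big)\int f^2d\mu,$$
and the constant is positive. ∎
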